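# Color Image Inpainting via the Quaternion Nuclear Norm: Lower Bounds for General Losses and Cross-Channel Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ng proposed to correct unbalanced or correlated color noise by weighting the loss in pure quaternion matrix completion. We bound what any change of loss can achieve. Consider $n$ uniform samples of a $d\times d$ image of rank $r$, with Gaussian noise of variance $\sigma^2$ in its noisiest color direction. Our bounds assume a color gap, meaning that deleting a color lowers the nuclear norm, and their constants depend on this gap. They apply once the stated rate is below the squared signal amplitude.

Without pixel range constraints, every sign-symmetric loss, convex or not, has expected mean square error at least of order $\sigma^2d/n$ at each such image. On average over images with a Gaussian factor, the bound is $\sigma^2rd/n$ and no symmetry is needed. For the constrained program of Chen and Ng, and images strictly inside the pixel range, we show that their noise factor is sharp under their tuning. If a fixed fraction of the pixels is sampled and the noise is at most comparable to the margin from the range limits, no weight and no tuning beats the order $\sigma^2rd/n$. On one explicit image, a two-step method has error $O(1/n)$, every symmetric loss has error $\Omega(d/n)$, and the fully whitened loss with their tuning has error $\Omega(1)$.

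## 1 Introduction

A color image can be stored as a matrix of pure quaternions, with one imaginary part for each channel. Inpainting then becomes quaternion matrix completion, for which the standard convex regularizer is the nuclear norm [8].

Chen and Ng [4] analyzed this method under Gaussian noise with channel covariance $\Sigma$, building on [9, 13]. They put a $3\times3$ weight $W$ in the quadratic loss to rebalance and decorrelate the noise. A diagonal weight had been used for denoising in [15]. The noise enters their error bound through the factor
$$F_2(W)=\frac{\operatorname{Tr}(W\Sigma W)}{\lambda_{\min}(W)^2}.$$
Since $F_2(W)\ge\operatorname{Tr}\Sigma$, the bound never favors a weight. In their experiments, however, moderate weights help, while the whitening weight $W\propto\Sigma^{-1}$ can hurt.

This leaves open how much a weight can gain. In ordinary regression, generalized least squares can reduce the error to the level of the cleanest measurements. One might hope for the same here, through a sharper analysis or a better loss. We show that the nuclear norm prevents it. For exactly low-rank images with a color gap, as defined in (2.2), our contributions are as follows.

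- **General losses.** For the program without pixel range constraints, the noisiest color bounds the error from below, whatever the loss and the tuning parameter. This holds image by image for sign-symmetric losses (Theorem 1). It holds with the full rank dependence, on average over a Gaussian factor, without symmetry (Theorem 2).
- **The weighted loss.** For the constrained program of [4] and images with a margin, $F_2(W)$ and the logarithmic factor are both attained under the tuning of [4] (Theorem 3). Under dense sampling and moderate noise, even an oracle choice of weight and tuning cannot escape the noisiest color (Theorem 4).
- **A separation.** The obstruction belongs to the method. On an explicit image, another polynomial-time estimator does better by a factor of order $d$ (Theorem 5).

The closest earlier result is that of Bellec [1], who bounded the error of convex penalized least squares from below through a noise barrier and a large signal bias. That work concerns the squared loss and the in-sample error, and its nuclear norm application uses restricted isometry. The proofs of Theorems 3 and 4 adapt those two ideas. A lower bound for a particular soft-thresholding estimator appears in [10]. The barriers in [2, 17] fix the squared loss and vary the penalty, whereas we fix the penalty and vary the loss. Minimax lower bounds [10, 13] and the sharp upper bounds of [11] describe the worst matrix in a class, so they do not detect a failure of one method at an easy image. We know of no earlier lower bound for nuclear norm completion at a fixed matrix that is uniform over such a class of losses.

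Our main argument uses no optimality conditions. For any loss, the optimal value of the program is 1-Lipschitz in the data with respect to the nuclear norm. We hide a small part of the noisiest channel in the noise, and restore the exact noise distribution by a low-rank correction of second-order size. The nuclear norm saved is of first order, so every matrix very close to the truth is outbid. This is an application of the easy direction of Kantorovich duality [14]. The second-order size reflects the known effect of matching moments under Gaussian smoothing [3].

Section 2 gives notation and tools, Section 3 the lower bounds, Section 4 the examples, and Section 5 concluding remarks. The proofs are in Appendices A and B.

## 2 Preliminaries and Notations

Images are $d_1\times d_2$ pure quaternion matrices with $d_1\ge d_2\ge2$. We identify a pure quaternion with a vector in $\mathbb R^3$, and a *color* is a unit vector $u$. The real matrix with entries $u^T\Theta_{ij}$ is denoted by $\Theta_u$. Thus $\Theta-\Theta_uu$ is the image with the color $u$ deleted.

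We write $\|\cdot\|_{\rm nu}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ for the nuclear, Frobenius, operator and max norms, and $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$. Rank and singular values are quaternionic. The complex adjoint of a quaternion matrix has the same singular values, each repeated twice [16]. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

We observe
$$Y_k=\Theta(\omega_k)+\epsilon_k,\qquad k=1,\dots,n.\tag{2.1}$$
The $\epsilon_k\sim\mathcal N(0,\Sigma)$ are i.i.d. and independent of the pixel positions $\omega_k$. *Uniform sampling* means that the positions are i.i.d. uniform, as in [4]. We write $X(\omega)=(X(\omega_k))_{k\le n}$. Throughout, $\sigma^2=\lambda_{\max}(\Sigma)$ and $u_0$ is a corresponding unit eigenvector. For an estimate $\widehat\Theta$, put $\Delta=\widehat\Theta-\Theta$ and $\mathrm{MSE}=\|\Delta\|_{\rm F}^2/(d_1d_2)$.

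For an image of rank $r$, the *color gap* and its normalizations are
$$\gamma_u=\|\Theta\|_{\rm nu}-\|\Theta-\Theta_uu\|_{\rm nu},\qquad
\beta_u=\frac{\gamma_u}{\sqrt{rd_1d_2}\,\|\Theta_u\|_\infty},\qquad
\beta_*=\frac{\min_u\gamma_u}{\sqrt{rd_1d_2}\,\|\Theta\|_\infty},\tag{2.2}$$
with $0/0=0$. The numbers $\beta_u$ and $\beta_*$ do not depend on resolution: they are unchanged when each pixel is replaced by a square block of copies.

**Lemma 1.** *If $A,B$ are quaternion matrices and $\operatorname{rank}A\le r$, then*
$$\|A+B\|_{\rm nu}\ge\|A\|_{\rm nu}+\|B\|_{\rm nu}-2\sqrt r\|B\|_{\rm F},\qquad
\|A+B\|_{\rm nu}\ge\|A\|_{\rm nu}-\sqrt r\|B\|_{\rm F}.$$

The next lemma shows in particular that a positive color gap is generic.

**Lemma 2.** *Let $\Theta$ have rank $r$ and let $u$ be a color.*

*(1) We have $0\le\beta_*\le\beta_u\le1$ and $\operatorname{rank}\Theta_u\le4r$. For $t\in[0,1]$, we have $\|\Theta\|_{\rm nu}-\|\Theta-t\Theta_uu\|_{\rm nu}\ge t\gamma_u$.*

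*(2) If $\Theta_u\ne0$, then $\gamma_u(A\Theta)>0$ for Lebesgue-almost every $A\in\mathbb R^{d_1\times d_1}$.*

The last tool exchanges a centered perturbation of Gaussian noise for a second-order one in the same subspace.

**Lemma 3.** *Let $g\sim\mathcal N(0,I_m)$ and $M\in\mathbb R^{m\times l}$. Let $\xi$ be independent of $g$, and suppose that either $\xi\sim\mathcal N(0,I_l)$, or $l=1$ and $\xi$ is a uniform sign. Then there are functions $g',\zeta$ of $(g,\xi)$ such that*
$$g+M\xi=g'+M\zeta,\qquad g'\sim\mathcal N(0,I_m),\qquad \mathbb E\,\zeta\zeta^T\preceq\tfrac14M^TM.$$

## 3 Main results

### 3.1 Lower Bound for General Losses

A *loss* is any lower semicontinuous function $\mathcal L:(\mathbb R^3)^n\to[0,\infty]$. It may depend on $\Sigma$ and on the positions, but not on the observed values. We consider
$$\widehat\Theta\in\mathop{\arg\min}_{X\text{ pure}}\ \mathcal L\big(Y-X(\omega)\big)+\|X\|_{\rm nu},\tag{3.1}$$
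where the tuning parameter is absorbed into $\mathcal L$. We assume that the minimum is almost surely finite, and $\widehat\Theta$ is any measurable choice of minimizer.

A loss is *sign-symmetric* if it is unchanged when all residuals from any one row of the image change sign. This includes every sum $\sum_k\varphi(y_k)$ with $\varphi$ even, such as weighted quadratic, Huber, $\ell_1$ and truncated losses. It also includes square roots of these sums and hard constraints on them.

Define the value function and its increment by
$$V(y)=\min_{X\text{ pure}}\big\{\mathcal L(y-X(\omega))+\|X\|_{\rm nu}\big\},\qquad T(H)=V(\epsilon+H(\omega))-V(\epsilon).$$
The following deterministic inequality drives both theorems of this subsection.

**Lemma 4.** *If $\operatorname{rank}\Theta\le r$, then for every pure $H$ the estimator (3.1) satisfies*
$$2\sqrt r\,\|\Delta\|_{\rm F}\ge\|\Theta\|_{\rm nu}-\|\Theta-H\|_{\rm nu}-T(H).$$

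We first treat a fixed image and an arbitrary sampling pattern.

**Theorem 1.** *Let $\Theta$ have rank $r$ and $\beta=\beta_{u_0}>0$. Suppose that the expected number of samples in each row is at most $N$, and that $\sigma^2\le N\|\Theta_{u_0}\|_\infty^2$. For every sign-symmetric loss, the estimator (3.1) satisfies*
$$\mathbb E\,\mathrm{MSE}\ge\frac{\beta^4\sigma^2}{64N}.\tag{3.2}$$
*If the positions are deterministic and distinct, then also $\mathrm{MSE}\ge\beta^4\sigma^2/(256N)$ with probability at least $1-\exp\big(-\beta^4rd_1/(512N)\big)$.*

Under uniform sampling $N=n/d_1$, so the bound is $\beta^4\sigma^2d_1/(64n)$. The two smaller eigenvalues of $\Sigma$ play no role, and the loss may even be designed with knowledge of $\Theta$. The second statement also covers data-driven selection from a finite list of losses, with the failure probability multiplied by the length of the list.

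Averaging over images removes the symmetry assumption and supplies the factor $r$.

**Theorem 2.** *Assume uniform sampling. Let $\Theta=\Theta_0+\Xi B$, where $\Theta_0$ and $B$ are fixed pure matrices. Here $\Xi\in\mathbb R^{d_1\times l}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of the positions and the noise. Suppose that $\operatorname{rank}\Theta\le r$ almost surely, that $\sigma^2rd_1/n\le\|B_{u_0}\|_{\rm F}^2/d_2$, and that*
$$\bar\beta:=\frac{\mathbb E\big[\|\Theta\|_{\rm nu}-\|\Theta-\Xi B_{u_0}u_0\|_{\rm nu}\big]}{\sqrt{rd_1}\,\|B_{u_0}\|_{\rm F}}>0.$$
*For every loss not depending on $\Xi$, the estimator (3.1) satisfies*
$$\mathbb E\,\mathrm{MSE}\ge\frac{\bar\beta^4}{16}\cdot\frac{\sigma^2rd_1}{n}.\tag{3.3}$$

For comparison, the unweighted upper bound in [4] is of order $\max\{\alpha^2,\sigma^2\}\,rd_1\log(d_1+d_2)/n$, where $\alpha$ bounds the entries. When $\bar\beta\gtrsim1$, (3.3) matches its noise term up to the logarithm.

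### 3.2 Limits of Noise Correction

We now take the program of [4] with all its constraints, under uniform sampling:
$$\widehat\Theta\in\mathop{\arg\min}_{X\in K^{d_1\times d_2}}\ \frac1{2n}\sum_{k=1}^n\big(Y_k-X(\omega_k)\big)^TW\big(Y_k-X(\omega_k)\big)+\lambda\|X\|_{\rm nu}.\tag{3.4}$$
Here $W\succ0$, $\operatorname{Tr}W=3$, and $K=\{x\in\mathbb R^3_{\ge0}:x^TWx\le\alpha^2\}$. We say that $\Theta$ has *margin* $\delta>0$ if $K$ contains the ball of radius $\delta$ around each entry of $\Theta$. The tuning in [4] is, for a fixed constant $C_1>1$,
$$\lambda=2C_1\sqrt{\frac{\operatorname{Tr}(W\Sigma W)\log(d_1+d_2)}{nd_2}}.\tag{3.5}$$

**Theorem 3.** *Let $\Theta$ have rank $r$ and margin $\delta$, and let $u$ be a unit eigenvector of $W$ for $\lambda_{\min}(W)$. Suppose that $d_2\log(d_1+d_2)/n$ is sufficiently small. With probability at least $1-4(d_1+d_2)^{-3/4}-(d_1+d_2)^{-\beta_u^2rd_1/2}$, the estimator (3.4) tuned by (3.5) satisfies*
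$$\mathrm{MSE}\ge\frac{\beta_u^2}{64}\min\Big\{\beta_u^2C_1^2F_2(W)\frac{rd_1\log(d_1+d_2)}n,\ \delta^2,\ \|\Theta_u\|_\infty^2\Big\}.\tag{3.6}$$

**Remark 1.** At every image with a margin and $\beta_u\gtrsim1$, the noise term of [4, Theorem 2] is therefore attained, until the error saturates. The whitening weight $W_c=3\Sigma^{-1}/\operatorname{Tr}(\Sigma^{-1})$ has $F_2(W_c)=\sigma^4\operatorname{Tr}(\Sigma^{-1})$. This exceeds $F_2(I_3)$ by at least a third of the condition number of $\Sigma$. The cause is that the channel with the least weight is shrunk most by the penalty. This offers an explanation of the degradation reported in [4].

The next bound holds for all weights and tunings at once, so they may be chosen after seeing both the data and the true image.

**Theorem 4.** *Let $\Theta$ have rank $r$ and fix $\delta>0$. Suppose that $rd_1\le n\le d_1d_2$ and that $\beta_*^2rd_1$ exceeds a sufficiently large absolute constant. With probability at least $0.99$, the following holds simultaneously for all $\lambda>0$ and all $(W,\alpha)$ for which $\Theta$ has margin $\delta$. Every solution of (3.4) satisfies*
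$$\mathrm{MSE}\gtrsim\frac{n}{d_1d_2}\cdot\beta_*^2\min\{\sigma^2,\delta^2\}\frac{rd_1}{n}.\tag{3.7}$$

If $n\gtrsim d_1d_2$ and $\sigma\lesssim\delta$, the right side is of order $\beta_*^2\sigma^2rd_1/n$.

## 4 Examples

### 4.1 Gray Images

The constant in Theorem 2 need not decay with the rank. Let $v=(1,1,1)^T/\sqrt3$, and let blue be the noisiest color. For $1\le l<d_2$, take a real $l\times d_2$ matrix $B_0$ with $B_0B_0^T=\tau^2I_l$ and $B_0\mathbf 1=0$. Put
$$\Theta=(a\mathbf 1\mathbf 1^T+\Xi B_0)v,\qquad r=l+1.\tag{4.1}$$
For large $a$, this image is nonnegative with probability close to one.

**Lemma 5.** *If $d_1\ge500$, the model (4.1) has $\bar\beta\ge0.1$.*

The three channels of (4.1) are identical. Even so, under the conditions of Theorem 2, making red and green arbitrarily clean does not bring the error of (3.1) below the order $\sigma^2rd_1/n$.

### 4.2 One Image with Three Error Rates

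A clean channel can be exploited outside the loss, by using it to estimate the row and column spaces. This idea is familiar from transfer learning [6, 7], and we need only a simple version.

Let $n$ be even, let the sampling be uniform, and fix a color $v$. From the first half of the sample, form an estimate $\widehat A$ of $\Theta_v$ of rank at most $l$. Let $P$ and $Q$ be the orthogonal projections onto its column and row spaces. Writing $\omega_k=(i_k,j_k)$, set
$$\check\Theta=P\Big(\frac{2d_1d_2}{n}\sum_{k>n/2}Y_k\,e_{i_k}e_{j_k}^T\Big)Q.\tag{4.2}$$

**Lemma 6.** *Suppose that $\|x^T\Theta\|_2\le\kappa\|x^T\Theta_v\|_2$ and $\|\Theta y\|_2\le\kappa\|\Theta_vy\|_2$ for all real vectors $x,y$. Then*
$$\mathbb E\big[\|\check\Theta-\Theta\|_{\rm F}^2\mid\widehat A\big]\le\min\big\{2\kappa^2\|\widehat A-\Theta_v\|_{\rm F}^2,\ \|\Theta\|_{\rm F}^2\big\}+\frac{2l^2d_1d_2}{n}\big(\|\Theta\|_\infty^2+\operatorname{Tr}\Sigma\big).$$

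Now let $d_1=d_2=d$ be a multiple of 4, and let $h_0=\mathbf 1,h_1,h_2\in\{\pm1\}^d$ be orthogonal. Define
$$\Theta=3h_0h_0^T(\mathbf i+\mathbf j+\mathbf k)+h_1h_1^T(\mathbf i+\mathbf j)+h_2h_2^T(\mathbf i+\mathbf k),\qquad\Sigma=\operatorname{diag}(1/d,1,1).\tag{4.3}$$
This image has rank 3, and all its RGB values lie in $[1,5]$. In (3.4) we take $\alpha=15$.

**Theorem 5.** *Consider (4.3) under uniform sampling, with $n$ even and $Cd\log^3d\le n<d^2$ for a sufficiently large constant $C$.*

*(1) A polynomial-time estimator of the form (4.2) has $\mathbb E\,\mathrm{MSE}\lesssim1/n$.*

*(2) Every sign-symmetric loss in (3.1) has $\mathbb E\,\mathrm{MSE}\gtrsim d/n$. If $n\ge d^2/2$, then with probability at least $0.99$ every choice of $(W,\lambda)$ in (3.4) has $\mathrm{MSE}\gtrsim d/n$.*

*(3) The program (3.4) with $W=W_c$ and tuning (3.5) has $\mathrm{MSE}\gtrsim1$ with probability $1-O(d^{-3/4})$.*

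## 5 Concluding Remarks

In the regimes covered here, the noisiest color sets a floor on the error of quaternion nuclear norm inpainting, and redesigning the loss does not remove it. This is compatible with the constant-factor gains observed in [4]. Much larger gains can be available, but they require a change outside the loss.

Several limitations remain. The images are exactly low-rank, the noise is Gaussian, and the constants are not optimized. Theorems 1 and 2 do not cover pixel range constraints or post-processing. For the constrained program with arbitrary tuning, Theorem 4 loses the factor $n/(d_1d_2)$, and we do not know whether this factor can be removed.

## A Proofs of Technical Tools

**Proof of Lemma 1.** Let $a_i$ and $b_i$ be the singular values of $A$ and $B$ in decreasing order. Mirsky's inequality [12], applied to the complex adjoints, gives $\|A+B\|_{\rm nu}\ge\sum_i|a_i-b_i|$. This sum equals $\|A\|_{\rm nu}+\|B\|_{\rm nu}-2\sum_{i\le r}\min\{a_i,b_i\}$, and it is also at least $\sum_{i\le r}(a_i-b_i)$. Both claims follow from $\sum_{i\le r}b_i\le\sqrt r\|B\|_{\rm F}$. $\square$

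**Proof of Lemma 2.** (1) Orthogonal pure quaternions anticommute, so $u\Theta u=\Theta-2\Theta_uu$. This matrix has the same nuclear norm as $\Theta$. Taking the midpoint of the two gives $\gamma_u\ge0$. Lemma 1 gives $\gamma_u\le\sqrt r\|\Theta_u\|_{\rm F}$, so $\beta_u\le1$. The inequality $\beta_*\le\beta_u$ follows from the definition, and the bound involving $t$ follows from convexity. Finally, factor $\Theta=LR$, where $L$ has $r$ columns. The columns of $\Theta_u$ lie in the span of the $4r$ real components of the columns of $L$.

(2) For invertible real $A$, the kernel of $A\Theta$ does not depend on $A$. Pass to complex adjoints and restrict to the orthogonal complement of this kernel. Then $2\|A\Theta\|_{\rm nu}$ is the trace of the square root of a positive definite matrix that is polynomial in $A$. It is therefore real analytic on $GL(d_1,\mathbb R)$. The same holds for $\Theta-\Theta_uu$, and hence for $\gamma_u(A\Theta)$.

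Suppose that row $i$ of $\Theta_u$ is nonzero. At $A=e_ie_i^T$ both nuclear norms are Euclidean norms of a single row, so $\gamma_u(A\Theta)>0$. This $A$ lies in the closure of both components of $GL(d_1,\mathbb R)$. By continuity, the analytic function vanishes identically on neither component, so its zero set is null. $\square$

**Proof of Lemma 3.** **I.** In the Gaussian case, put $D=(I+MM^T)^{1/2}$ and $g'=D^{-1}(g+M\xi)$, which is standard normal. Since $D-I=MM^T(I+D)^{-1}$, the identity holds with $\zeta=M^T(I+D)^{-1}g'$. Its covariance is $M^T(I+D)^{-2}M\preceq M^TM/4$.

**II.** In the sign case, we may assume $a=\|M\|_2>0$. Let $z\sim\mathcal N(0,1)$ be independent of $\xi$, and let $\Phi$ be its distribution function. Then $z+s\xi$ has distribution function
$$F_s(x)=\tfrac12\Phi(x-s)+\tfrac12\Phi(x+s).$$
The variable $x_a=M^T(g+M\xi)/a$ has distribution function $F_a$. For $0\le s\le a$, put $x_s=F_s^{-1}(F_a(x_a))$, which has the law of $z+s\xi$. Implicit differentiation gives $dx_s/ds=\tanh(sx_s)$.

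Since $\mathbb E[\xi\mid z+s\xi=x]=\tanh(sx)$, we have
$$\mathbb E\tanh^2(sx_s)=\mathbb E\big[\xi\tanh(sz+s^2\xi)\big]=\mathbb E\tanh(sz+s^2)\le s^2.$$
The last step uses that $\tanh$ is odd and 1-Lipschitz. Minkowski's inequality now gives $\mathbb E(x_a-x_0)^2\le a^4/4$.

Take $\zeta=(x_a-x_0)/a$ and $g'=g+M\xi-M\zeta$. The coordinate of $g'$ along $M/a$ is $x_0\sim\mathcal N(0,1)$. Its orthogonal part is that of $g$, which is independent of $x_0$. Hence $g'$ is standard normal. $\square$

## B Proofs of Main Results

### B.1 General Losses

The triangle inequality gives, for all $y$ and all pure $X$,
$$V(y+X(\omega))\le V(y)+\|X\|_{\rm nu}.\tag{B.1}$$
In particular, $V(\epsilon)$ is almost surely finite and $|T(H)|\le\|H\|_{\rm nu}$.

**Proof of Lemma 4.** By optimality, Lemma 1 and the definition of $V(\epsilon)$,
$$V(Y)=\mathcal L(\epsilon-\Delta(\omega))+\|\Theta+\Delta\|_{\rm nu}\ge V(\epsilon)+\|\Theta\|_{\rm nu}-2\sqrt r\|\Delta\|_{\rm F}.$$
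By (B.1), $V(Y)\le V(\epsilon+H(\omega))+\|\Theta-H\|_{\rm nu}$. Combining the two inequalities proves the claim. $\square$

We use the following consequence of (B.1) twice. Let $H,Z$ be integrable random pure matrices. Suppose that $\epsilon+H(\omega)=\epsilon'+Z(\omega)$, where $\epsilon'$ has the same law as $\epsilon$ given $\omega$. Then
$$\mathbb E\,T(H)\le\mathbb E\|Z\|_{\rm nu}.\tag{B.2}$$
Indeed, $T(H)\le V(\epsilon')-V(\epsilon)+\|Z\|_{\rm nu}$. The variables $V(\epsilon')$ and $V(\epsilon)$ have the same law and differ by at most $\|H-Z\|_{\rm nu}$. Their truncations at any level have equal means, so dominated convergence gives $\mathbb E[V(\epsilon')-V(\epsilon)]=0$.

In the next two proofs $u=u_0$. Let $g_i$ collect the numbers $u^T\epsilon_k/\sigma$ over the samples in row $i$. Given $\omega$, the $g_i$ are independent standard normal vectors. Because $u$ is an eigenvector of $\Sigma$, they are independent of the noise components orthogonal to $u$. We leave those components unchanged when constructing $\epsilon'$.

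**Proof of Theorem 1.** **I.** Put $m=\|\Theta_u\|_\infty$, $t=\beta\sigma/(2m\sqrt N)\le1$, and $H=t\Theta_uu$. Lemmas 2 and 4 give
$$2\sqrt r\|\Delta\|_{\rm F}\ge t\gamma_u-T(H),\qquad t\gamma_u=\tfrac12\beta^2\sigma\sqrt{rd_1d_2/N}.\tag{B.3}$$
Let $S=\operatorname{diag}(\xi_1,\dots,\xi_{d_1})$ consist of independent uniform signs. Row sign changes preserve the loss and the nuclear norm, and hence $V$. They also preserve the law of the noise. Therefore $\mathbb E\,T(H)=\mathbb E\,T(SH)$.

**II.** Condition on $\omega$. In row $i$, apply Lemma 3 to $g_i$, $\xi_i$ and the vector $M_i$ with entries $t\Theta_u(\omega_k)/\sigma$. This yields
$$\epsilon+(SH)(\omega)=\epsilon'+Z(\omega),\qquad Z=\operatorname{diag}(\zeta_1,\dots,\zeta_{d_1})H,$$
where $\epsilon'$ has the law of $\epsilon$. Averaging over $\omega$ gives $\mathbb E\zeta_i^2\le Nt^2m^2/(4\sigma^2)=\beta^2/16$. Since $\operatorname{rank}Z\le4r$, (B.2) gives
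$$\mathbb E\,T(H)\le2\sqrt r\,\big(\mathbb E\|Z\|_{\rm F}^2\big)^{1/2}\le2\sqrt r\cdot\frac\beta4\,tm\sqrt{d_1d_2}=\frac{t\gamma_u}2.$$
By (B.3), $\mathbb E\sqrt{\mathrm{MSE}}\ge\beta^2\sigma/(8\sqrt N)$. Jensen's inequality proves (3.2).

**III.** Let the positions be deterministic and distinct. Every $y$ then equals $X(\omega)$ for a pure matrix with $\|X\|_{\rm nu}\le\sqrt{d_2}\|y\|_2$. By (B.1), $T(H)$ is a $2\sigma\sqrt{d_2}$-Lipschitz function of the standardized noise. Gaussian concentration gives
$$\mathbb P\Big[T(H)>\tfrac34t\gamma_u\Big]\le\exp\Big(-\frac{(t\gamma_u/4)^2}{8\sigma^2d_2}\Big)=\exp\Big(-\frac{\beta^4rd_1}{512N}\Big).$$
Outside this event, (B.3) gives the second claim. $\square$

**Proof of Theorem 2.** Put $b=\|B_u\|_{\rm F}$. Lemma 1 and $\mathbb E\|\Xi B_u\|_{\rm F}\le\sqrt{d_1}\,b$ show that $\bar\beta\le1$. Hence $t=\bar\beta\sigma\sqrt{rd_1d_2/n}\,/\,b$ is at most 1. Let $H=t\,\Xi B_uu$. By convexity,
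$$\mathbb E\big[\|\Theta\|_{\rm nu}-\|\Theta-H\|_{\rm nu}\big]\ge t\bar\beta\sqrt{rd_1}\,b=\bar\beta^2\sigma rd_1\sqrt{d_2/n}=:\Gamma.$$

Condition on $\omega$. Let $M_i$ have one row $(t/\sigma)(B_ue_j)^T$ for each sample $(i,j)$ in row $i$. Apply Lemma 3 to $g_i$, $M_i$ and row $i$ of $\Xi$. We obtain $\epsilon+H(\omega)=\epsilon'+(Z_0u)(\omega)$, where the real matrix $Z_0$ has rows $t\zeta_i^TB_u$.

Uniform sampling gives $\sum_i\mathbb E\,M_i^TM_i=\frac{t^2n}{\sigma^2d_2}B_uB_u^T$. Consequently
$$\mathbb E\,Z_0^TZ_0\preceq\frac{t^4n}{4\sigma^2d_2}(B_u^TB_u)^2.$$
The map $A\mapsto\operatorname{Tr}A^{1/2}$ is concave and monotone on positive semidefinite matrices. With (B.2), this gives
$$\mathbb E\,T(H)\le\mathbb E\|Z_0\|_{\rm nu}\le\frac{t^2b^2}{2\sigma}\sqrt{\frac n{d_2}}=\frac\Gamma2.$$
Lemma 4 yields $2\sqrt r\,\mathbb E\|\Delta\|_{\rm F}\ge\Gamma/2$, and Jensen's inequality proves (3.3). $\square$

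### B.2 Noise Correction

**Proof of Theorem 3.** We may assume $\beta_u>0$. Put $w=\lambda_{\min}(W)$, $m=\|\Theta_u\|_\infty$, and $E=\frac1n\sum_k(W\epsilon_k)e_{i_k}e_{j_k}^T$.

**I.** Lemma 7 of [4] gives $\|E\|_{\rm op}\le\lambda/C_1$ with probability at least $1-4(d_1+d_2)^{-3/4}$, under our sample size condition. Given $\omega$, the variable $\langle E,\Theta_uu\rangle$ is centered Gaussian with variance at most $\operatorname{Tr}(W\Sigma W)m^2/n$. It therefore exceeds $\lambda\gamma_u/2$ with probability at most $(d_1+d_2)^{-\beta_u^2rd_1/2}$. We work outside these two exceptional events.

**II.** Let $t=\min\{\lambda\gamma_u/(2wm^2),\ \delta/m,\ 1\}$ and $H=t\Theta_uu$. Then $\Theta-H$ is feasible. Denote the quadratic term of (3.4) by $\mathcal L_W$. Expanding it gives
$$\mathcal L_W(\widehat\Theta)-\mathcal L_W(\Theta)\ge-\langle E,\Delta\rangle\ge-\lambda\|\Delta\|_{\rm nu},$$
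$$\mathcal L_W(\Theta-H)-\mathcal L_W(\Theta)\le\tfrac12wt^2m^2+\tfrac12t\lambda\gamma_u\le\tfrac34t\lambda\gamma_u.$$
Comparing the objective at $\widehat\Theta$ and at $\Theta-H$, and using Lemma 2, we get
$$\|\Theta+\Delta\|_{\rm nu}-\|\Delta\|_{\rm nu}\le\|\Theta\|_{\rm nu}-\tfrac14t\gamma_u.$$
Lemma 1 now gives $2\sqrt r\|\Delta\|_{\rm F}\ge t\gamma_u/4$, that is, $\sqrt{\mathrm{MSE}}\ge\beta_utm/8$. Substituting $t$ and (3.5) proves (3.6). $\square$

**Proof of Theorem 4.** Put $a=\|\Theta\|_\infty$ and $s=\beta_*\sqrt{rd_1}\le\sqrt n$. The margin condition implies $\delta\le a$. Let $n_{ij}$ be the number of samples at $(i,j)$, and let $E_{ij}$ now denote the sum of their noise vectors.

**I.** We fix an event that does not involve $(W,\lambda,\alpha)$. Consider the inequalities
$$\Big(\sum_{i,j}n_{ij}^2\Big)^{1/2}\le40\sqrt n,\qquad\|E\|_{\rm F}\le40\sigma\sqrt n,\qquad\Big\|\sum_k\epsilon_k\Theta(\omega_k)^T\Big\|_{\rm F}\le40\sigma a\sqrt n,\tag{B.4}$$
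where the last matrix is real and $3\times3$. The left sides have second moments at most $2n$, $3\sigma^2n$ and $3\sigma^2a^2n$. By Markov's inequality, (B.4) holds with probability at least $0.995$.

Call a pixel *good* if $n_{ij}=1$ and $|E_{ij}|\ge\sigma/2$. Since $n\le d_1d_2$, the expected number of good pixels is at least $ne^{-1}\,\mathbb P[|\mathcal N(0,1)|\ge\frac12]\ge0.22n$. Changing one sample changes this number by at most 2. By the bounded difference inequality, at least $n/5$ pixels are good with probability at least $1-e^{-n/5000}$. Since $n\ge s^2$ is large, both events hold together with probability at least $0.99$.

**II.** On this event, suppose that some solution has $\|\Delta\|_{\rm F}<c_0s\min\{\sigma,\delta\}$, where $c_0=1/2560$. Let $\mathcal A=\{(i,j):|\Delta_{ij}|\ge\delta\}$, so that $|\mathcal A|\le c_0^2s^2$. A superscript $\circ$ will mean that the entries in $\mathcal A$ are set to zero. Put $R_{ij}=E_{ij}-n_{ij}\Delta_{ij}$.

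Outside $\mathcal A$, the entries of $\widehat\Theta$ lie in the interior of $K$. The optimality condition therefore gives
$$WR_{ij}=n\lambda G_{ij}\qquad\text{for }(i,j)\notin\mathcal A,\tag{B.5}$$
where $G$ is a subgradient at $\widehat\Theta$ of the nuclear norm on pure matrices. This norm is $\sqrt{d_2}$-Lipschitz, so $\|G\|_{\rm F}\le\sqrt{d_2}$. Put $\mu=n\lambda/\lambda_{\min}(W)$. Using (B.5), and then restricting to the good pixels outside $\mathcal A$, we obtain
$$\mu\sqrt{d_2}\ge\|R^\circ\|_{\rm F}\ge\frac\sigma2\sqrt{n/5-|\mathcal A|}-\|\Delta\|_{\rm F}\ge\frac{\sigma\sqrt n}8.\tag{B.6}$$

**III.** Let $u$ be a unit eigenvector of $W$ for $\lambda_{\min}(W)$, and let $H=\Theta_uu$. The subgradient inequality, Lemma 1 and the triangle inequality give
$$\langle G,H\rangle\ge\|\Theta+\Delta\|_{\rm nu}-\|\Theta-H+\Delta\|_{\rm nu}\ge\gamma_u-2\sqrt r\|\Delta\|_{\rm F}.$$
We also have
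$$\gamma_u\ge as\sqrt{d_2},\qquad 2\sqrt r\|\Delta\|_{\rm F}\le2c_0as\sqrt{d_2},\qquad\|H-H^\circ\|_{\rm F}\le c_0as.$$
Hence $\langle G,H^\circ\rangle\ge as\sqrt{d_2}/2$. By (B.5) and (B.6),
$$\langle R,H^\circ\rangle=\mu\langle G,H^\circ\rangle\ge\sigma a\sqrt n\cdot\frac s{16}.$$
On the other hand, $\langle E,H\rangle=u^T\big(\sum_k\epsilon_k\Theta(\omega_k)^T\big)u$. So (B.4) and the Cauchy–Schwarz inequality give
$$\langle R,H^\circ\rangle=\langle E,H\rangle-\langle E,H-H^\circ\rangle-\sum_{(i,j)\notin\mathcal A}n_{ij}\Delta_{ij}^TH_{ij}\le40\sigma a\sqrt n\,(1+2c_0s)=\sigma a\sqrt n\Big(40+\frac s{32}\Big).$$
The two bounds contradict each other when $s>1280$. Thus $\|\Delta\|_{\rm F}\ge c_0s\min\{\sigma,\delta\}$, which is (3.7). $\square$

### B.3 Examples

**Proof of Lemma 5.** Decompose both $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ into the span of $\mathbf 1$ and its orthogonal complement. The nuclear norm is at least the sum of the nuclear norms of the two diagonal blocks. Since $B_0\mathbf 1=0$, this gives
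$$\|\Theta\|_{\rm nu}\ge|a|\sqrt{d_1d_2}+\tau\big(\|\Xi\|_{\rm nu}-\|\mathbf 1^T\Xi\|_2/\sqrt{d_1}\big).$$
With $B=B_0v$, the triangle inequality gives
$$\|\Theta-\Xi B_{u_0}u_0\|_{\rm nu}\le|a|\sqrt{d_1d_2}+\sqrt{2/3}\,\tau\|\Xi\|_{\rm nu}.$$
Next, $\mathbb E\operatorname{Tr}(\Xi^T\Xi)=ld_1$ and $\mathbb E\operatorname{Tr}[(\Xi^T\Xi)^2]=ld_1(l+d_1+1)\le2ld_1^2$. Hölder's inequality then gives $\mathbb E\|\Xi\|_{\rm nu}\ge l\sqrt{d_1/2}$.

The numerator of $\bar\beta$ is therefore at least $\tau l\sqrt{d_1}\,\big(0.129-(ld_1)^{-1/2}\big)$. The denominator is $\tau\sqrt{l(l+1)d_1/3}\le0.817\,\tau l\sqrt{d_1}$. The ratio exceeds $0.1$ when $d_1\ge500$. $\square$

**Proof of Lemma 6.** Given $\widehat A$, the mean of $\check\Theta$ is $P\Theta Q$. The squared bias is at most $\|\Theta\|_{\rm F}^2$. Since $(I-P)\widehat A=0$ and $\widehat A(I-Q)=0$, it is also at most
$$\|(I-P)\Theta\|_{\rm F}^2+\|\Theta(I-Q)\|_{\rm F}^2\le\kappa^2\big(\|(I-P)\Theta_v\|_{\rm F}^2+\|\Theta_v(I-Q)\|_{\rm F}^2\big)\le2\kappa^2\|\widehat A-\Theta_v\|_{\rm F}^2.$$
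The variance is at most
$$\frac n2\Big(\frac{2d_1d_2}n\Big)^2\big(\|\Theta\|_\infty^2+\operatorname{Tr}\Sigma\big)\,\mathbb E\big[\|Pe_i\|_2^2\|Qe_j\|_2^2\big],$$
where $(i,j)$ is a uniform pixel. The last expectation is at most $l^2/(d_1d_2)$. $\square$

**Proof of Theorem 5.** **I.** We check the hypotheses of the lower bounds. Write $\Theta=\sum_{j=0}^2h_jh_j^Tb_j$, with $b_0=(3,3,3)$, $b_1=(1,1,0)$ and $b_2=(1,0,1)$. Every matrix of this form has singular values $d|b_j|$. Hence
$$\gamma_u=d\sum_j\Big(|b_j|-\sqrt{|b_j|^2-(u^Tb_j)^2}\Big)\ge d\sum_j\frac{(u^Tb_j)^2}{2|b_j|}.$$
The $b_j$ span $\mathbb R^3$ and $\|\Theta\|_\infty=\sqrt{57}$, so $\beta_*\gtrsim1$. Since $\lambda_{\max}(W)\le3$ and $\sqrt3(\sqrt{57}+1)<15$, the image has margin 1 for every $W$.

Here $\sigma=1$, and we take $u_0$ to be blue. Part (2) follows from Theorems 1 and 4. For part (3), blue is an eigenvector for $\lambda_{\min}(W_c)$, and $F_2(W_c)=d+2$. Since $n<d^2$, all three terms in the minimum in (3.6) are $\gtrsim1$.

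**II.** For part (1) we use the following case of [5, Theorem 1]. Let a real $d\times d$ matrix $A$ have bounded rank, condition number and incoherence. Observe each entry independently with probability $p$, with i.i.d. $\mathcal N(0,\tau^2)$ noise. Suppose that $dp\ge C'\log^3d$ and $\tau\le c'\sqrt{dp/\log d}\,\|A\|_\infty$, for suitable constants $C',c'$. Let $\widehat A$ be the nuclear norm penalized least squares estimate, with penalty a large constant times $\tau\sqrt{dp}$, truncated to the rank of $A$. Then $\|\widehat A-A\|_{\rm F}^2\lesssim\tau^2d/p$ with probability $1-O(d^{-3})$.

The red channel $A=3h_0h_0^T+h_1h_1^T+h_2h_2^T$ has rank 3, condition number 3 and incoherence 1. Its noise variance is $\tau^2=1/d$.

To obtain independent sampling, draw $n'\sim\mathrm{Poisson}(n/4)$ and keep the first visit to each pixel among the first $n'$ samples. Except on the event $n'>n/2$, whose probability is exponentially small in $n$, this uses only the first half of the sample. On that event we set $\widehat A=0$. The resulting sampling probability is $p=1-e^{-n/(4d^2)}\ge n/(8d^2)$. Thus $\|\widehat A-A\|_{\rm F}^2\lesssim d^2/n$ with probability $1-O(d^{-3})$.

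Each $|b_j|$ is at most $\sqrt3$ times its red coordinate, so Lemma 6 applies with $\kappa=\sqrt3$ and $l=3$. On the exceptional event we use the bias bound $\|\Theta\|_{\rm F}^2\le57d^2$. Altogether, $\mathbb E\,\mathrm{MSE}\lesssim1/n+d^{-3}\lesssim1/n$. $\square$
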